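\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\floatname{algorithm}{Procedure}
\newcommand{\PP}{\mathcal P}
\newcommand{\Opt}{\mathsf{Opt}}
\newcommand{\weak}{\mathrm{weak}}

\begin{document}

\title{Optimal Decomposition and Cluster Editing at Bounded Independence Number:\\ Quasi-Polynomial, but Not Polynomial Unless FPT\,=\,W[1]}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The decomposition games of Liu and Wei reward related software requirements for sharing a module and penalise unrelated ones. We ask for a decomposition of maximum total utility, with no limit on the number of modules. Suppose that the weight parameters are fixed, that the number of scenarios and design constraints is bounded, and that every functional requirement is tied to one of them. We show that all optimal decompositions of $n$ requirements can then be listed in time $n^{O(\log n)}$.

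The same bound holds for uniform games on graphs of independence number at most a fixed $a\ge2$, where edges have weight $1$ and non-edges a fixed rational weight $\lambda<0$. For these games we find a sharp threshold. An optimum can be computed in polynomial time if $|\lambda|\le 1/(a-1)$. Otherwise it cannot, unless FPT\,=\,W[1]. In particular, Cluster Editing is in P for independence number two. For every fixed bound $a\geq 3$ it is neither in P nor NP-complete, assuming FPT\,$\ne$\,W[1] and NP\,$\not\subseteq$\,DTIME$(n^{O(\log n)})$.
\end{abstract}

\section{Introduction}

Coalition formation studies how a set of interacting players should be split into groups. Liu and Wei \cite{LW} applied it to software architecture. In their {\em decomposition game} the players are requirements and the coalitions are modules. Relevant requirements gain from being together, while irrelevant ones pay a penalty $\lambda<0$. Liu and Wei showed that finding a coalition of highest utility is NP-hard, and turned to a relaxed notion of equilibrium.

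We return to the design question behind their model: {\em When can the best decomposition be computed exactly?} We measure a decomposition by the sum of the utilities of its modules. Two lines of work suggest where to look.

\paragraph{(1). Architectural drivers.} Attribute driven design \cite{BKB} assumes that an architecture is shaped by a short list of drivers, such as quality scenarios and design constraints. If there are $d$ drivers and each functional requirement is tied to one, then among any $d+1$ functional requirements two are strongly related. This bounds an independence number. It does not restrict the dependencies between requirements, and it does not bound the number of modules.

\paragraph{(2). Cluster Editing.} If every relevant pair has weight $1$ and $\lambda=-1$, the problem is Cluster Editing, or correlation clustering \cite{BBC,SST}: turn a graph into a disjoint union of cliques by changing as few pairs as possible. It stays NP-complete on very restricted classes, including graphs of bounded degree \cite{KU} and cographs \cite{LLL}. For such problems one usually aims to show, for each forbidden induced subgraph, that the restriction is either in P or NP-complete. Bounding the independence number amounts to forbidding one edgeless graph.

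\paragraph*{\bf Our contribution.}
We consider games with pairwise weights in $[-1,1]$ in which any $a+1$ players include a pair of weight at least $c$, for constants $a$ and $c>0$. A deterministic algorithm lists all optimal decompositions of such a game in time $n^{O(\log n)}$ (Thm.~\ref{thm:alg}). It needs no margin or uniqueness assumption. It extends to the full utility of \cite{LW}, with any tradeoff matrix, when the weight parameters are fixed and boundedly many drivers cover the functional requirements (Thm.~\ref{thm:drivers}).

For uniform games, with weights $1$ and a fixed rational $\lambda<0$ on graphs of independence number at most $a\ge2$, we determine when polynomial time is possible. Assuming FPT\,$\neq$\,W[1], this happens exactly when $|\lambda|\le 1/(a-1)$ (Thm.~\ref{thm:threshold}).

Consequently, if FPT\,$\neq$\,W[1] and NP\,$\not\subseteq$\,DTIME$(n^{O(\log n)})$, then Cluster Editing is NP-intermediate on graphs with no independent set of size four (Cor.~\ref{cor:ce}). Under these assumptions it has no P versus NP-complete dichotomy over forbidden induced subgraphs. Unconditionally, the largest number of optimal clusterings of such a graph with at most $n$ vertices is $n^{\Theta(\log n)}$.

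\paragraph*{\bf Paper organisation.} Section~\ref{sec:model} defines the games. Section~\ref{sec:structure} studies their optimal decompositions. Section~\ref{sec:solve} gives the lower bound and the algorithm, and Section~\ref{sec:case} applies both to Cluster Editing. Section~\ref{sec:related} covers related work and Section~\ref{sec:conclusion} concludes.

\section{Decomposition Games of Bounded Width}\label{sec:model}

\subsection{Attribute Primitives}

We recall what we need from \cite{LW}. An {\em attribute primitive} has functional requirements, scenarios and design constraints. The functional requirements and the scenarios are the players. Each functional requirement $r$ comes with three sets: the scenarios it is derived from, the functional requirements it depends on (including itself), and the constraints it belongs to.

Two functional requirements are {\em relevant} if their sets of some kind intersect. Their {\em relevance index} is then
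\[
\sigma(r,r')=\alpha J_1+\beta J_2+\gamma J_3 .
\]
Here $J_i$ is the Jaccard index $|A\cap B|/|A\cup B|$ of their sets of the $i$th kind, taken to be $0$ for two empty sets. The weights $\alpha,\beta,\gamma$ are positive and sum to $1$. Irrelevant pairs have $\sigma=\lambda<0$. Pairs that involve a scenario also have an index $\sigma\in[\lambda,1]$.

For $r\in D$ let $\rho(r,D)=\sum_{r'\in D\setminus\{r\}}\sigma(r,r')$. The {\em utility} $\nu(D)$ has two parts. The first is the sum of $\sigma$ over the unordered pairs in $D$ that contain a functional requirement. The second is a sum of {\em effect factors}, one for each ordered pair $(r,r')$ of distinct scenarios in $D$. The factor is $\rho(r,D)$, $0$ or $-|\rho(r,D)|$, as prescribed by a tradeoff matrix.

\begin{definition}[Optimal decomposition]
A {\em decomposition} $\PP$ is a partition of the players into nonempty {\em modules}. It is {\em optimal} if it maximises $\Phi(\PP)=\sum_{D\in\PP}\nu(D)$.
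\end{definition}

\subsection{Pairwise Games}

A {\em pairwise game} on a set $V$ of $n$ players is given by symmetric rational weights $w(u,v)$, with $w(v,v)=0$. Its utility $\nu(D)$ is the total weight of the unordered pairs in $D$. We write $w(v,D)=\sum_{u\in D}w(u,v)$. Running times omit a factor polynomial in the input length.

\begin{definition}[Width]
Let $0<c\le1$, and call a pair of distinct players {\em weak} if its weight is less than $c$. A pairwise game is {\em $(a,c)$-bounded} if all weights lie in $[-1,1]$ and no $a+1$ players are pairwise weak. We call $a$ its {\em width}.
\end{definition}

\begin{example}\label{ex:uniform}
The {\em uniform game} of a graph $G$ with penalty $\lambda$ gives weight $1$ to edges and $\lambda$ to non-edges. Suppose $G$ has independence number at most $a$, and let $c=1/\max\{1,|\lambda|\}$. Multiplying all weights by $c$ gives an $(a,c)$-bounded game.
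\end{example}

\begin{definition}[Stability]
Let $L\ge0$. A decomposition is {\em $L$-stable} if moving any set $Z$ of players, each to another module or to a new one, raises $\Phi$ by at most $L|Z|$.
\end{definition}

Optimal decompositions are $0$-stable. The slack $L$ will absorb the scenarios.

\section{The Structure of Stable Decompositions}\label{sec:structure}

Fix an $(a,c)$-bounded game and $L\geq 0$, and put
\[
\kappa=(c/6)^a,\qquad K=\lceil 2(L+1)/\kappa\rceil .
\]
Let $\weak(Z)$ be the number of weak pairs in $Z$. We first show that every large set contains a group that gains much from moving together.

\begin{lemma}\label{lem:dense}
Every nonempty $U\subseteq V$ has a nonempty subset $Z$ with
\[
\nu(Z)-\weak(Z)\ge |Z|(\kappa|U|-1).
\]
\end{lemma}
\begin{proof}
Let $\eta=c/6$ and start with $Z=U$. While some $v\in Z$ has at least $\eta|Z|$ weak partners in $Z$, replace $Z$ by the set of these partners. After $j$ replacements, the chosen players and any member of $Z$ form $j+1$ pairwise weak players. So there are at most $a-1$ replacements. The final set has $|Z|\ge\eta^{a-1}|U|$ and $\weak(Z)\le\eta|Z|^2/2$. Hence
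\[
\nu(Z)-\weak(Z)\ge c\binom{|Z|}{2}-3\,\weak(Z)\ge \frac c4|Z|^2-\frac c2|Z|\ge|Z|(\kappa|U|-1).
\]
\qed
\end{proof}

\begin{lemma}[Few modules]\label{lem:few}
An $L$-stable decomposition has at most $K(\log_2 n+2)$ modules.
\end{lemma}
\begin{proof}
Let $t\ge1$, let $U$ be the union of the modules of size at most $t$, and suppose $U\neq\varnothing$. Move the set $Z$ of Lemma~\ref{lem:dense} to one new module. Each member of $Z$ had at most $t-1$ partners in its old module, so the gain is at least
\[
\nu(Z)-|Z|(t-1)\ge|Z|(\kappa|U|-t).
\]
Stability gives $|U|\le(t+L)/\kappa$. Thus at most $2(t+L)/(\kappa t)\le K$ modules have size in $(t/2,t]$. Now sum over $t=1,2,4,\ldots$. \qed
\end{proof}

Let $\PP=(P_1,\ldots,P_m)$ be $L$-stable with $m\ge2$, and let $\pi(v)$ be the index of the module of $v$. Define the {\em gaps}
\[
g(v,j)=w(v,P_{\pi(v)})-w(v,P_j)\quad(j\ne\pi(v)),\qquad g(v,\pi(v))=\min_{j\ne\pi(v)}g(v,j).
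\]
A small $g(v,j)$ means that $v$ is close to entering or leaving $P_j$. Stability under single moves gives $g(v,j)\ge-L$. The next bound does not depend on $m$.

\begin{lemma}[Few small gaps]\label{lem:gap}
For every $j$ and every $x\ge0$, at most $K(x+1)$ players satisfy $g(v,j)\le x$.
\end{lemma}
\begin{proof}
First let $U$ consist of such players outside $P_j$. If $U\ne\varnothing$, move the set $Z$ of Lemma~\ref{lem:dense} into $P_j$. With $Z_i=Z\cap P_i$, the gain is exactly
\begin{equation}\label{eq:gain}
-\sum_{v\in Z}g(v,j)+\nu(Z)+\sum_i\nu(Z_i).
\end{equation}
The last sum is at least $-\weak(Z)$. So the gain is at least $|Z|(\kappa|U|-1-x)$, and stability gives $|U|\le(x+L+1)/\kappa$.

Next let $U$ consist of such players inside $P_j$. Take $Z$ as before, and move each $v\in Z$ to a module that attains the minimum defining $g(v,j)$. If $Z_i$ denotes the part sent to $P_i$, the gain is again \eqref{eq:gain}, and the same bound follows. Finally, $2(x+L+1)/\kappa\le K(x+1)$. \qed
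\end{proof}

\begin{example}[A tie]\label{ex:tie}
Let $A$ and $B$ be two large modules. Add $N$ players that attract each other with weight $1$, and let the $r$th be pulled towards $A$ by $N-2r+1$ more than towards $B$. Send the first $y$ of them to $A$ and the others to $B$. Compared with sending all to $B$, this cuts weight $y(N-y)$ and gains pull $\sum_{r\le y}(N-2r+1)=y(N-y)$. All $N+1$ choices of $y$ tie.
\end{example}

So the boundary between two modules can store a number, and Lemma~\ref{lem:few} leaves room for about $\log n$ boundaries. The next section turns this into a lower bound and an algorithm.

\section{Solving Games of Bounded Width}\label{sec:solve}

For a fixed integer $a\ge2$ and a fixed rational $\lambda<0$, the problem $\Opt(a,\lambda)$ is:

\smallskip
\qquad INPUT: A graph of independence number at most $a$, and a rational $z$.

\qquad QUESTION: Does its uniform game have a decomposition with $\Phi\ge z$?

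\subsection{A Lower Bound}

We first show how a graph can simulate intermediate weights.

\begin{lemma}\label{lem:round}
Let $q$ be a power of two with $\sqrt q\ge(1-\lambda)n_0$, and let $M=q^2$. Suppose that a pairwise game on $n_0$ players has all weights in $\{\lambda+(1-\lambda)i/q: i=0,\ldots,q\}$ and has optimum $\Phi^*$. In time polynomial in $q$ one can replace each player by a clique of $M$ vertices, joining two cliques completely whenever their players have weight $1$, so that the uniform game of the resulting graph has optimum
\[
n_0\binom M2+M^2\Phi^* .
\]
Every optimal decomposition of the game lifts to an optimal one of the graph.
\end{lemma}
\begin{proof}
Identify each clique with $\mathbb F_q^2$. For a pair $\{u,v\}$ of weight $\lambda+(1-\lambda)i/q$, choose $S_{uv}\subseteq\mathbb F_q$ of size $i$. Join $(x_0,x_1)$ in one clique to $(y_0,y_1)$ in the other if $x_0+y_0+x_1y_1\in S_{uv}$.

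Let $T_s$ be the $0/1$ matrix of the relation $x_0+y_0+x_1y_1=s$, and let $J$ be the all-ones matrix. Every row and column of $T_s$ has $q$ ones. Two distinct rows share one column if their coordinates $x_1$ differ, and none otherwise. Hence $T_sT_s^\top\preceq qI+J$, and so $\|T_s-J/q\|\le\sqrt q$.

Let $W$ be the weight matrix of the uniform game, with ones put on the diagonal. Its diagonal blocks are $J$. Its $(u,v)$ block is $w(u,v)J+E_{uv}$, where
\[
E_{uv}=(1-\lambda)\sum_{s\in S_{uv}}(T_s-J/q).
\]
The symmetric matrix $E$ with these blocks and zero diagonal blocks annihilates all vectors that are constant on each clique. Its norm is at most $n_0(1-\lambda)q^{3/2}\le M$.

Take any decomposition of the graph, and let $x_{uD}$ be the fraction of clique $u$ that lies in module $D$. The component of $\mathbf 1_D$ orthogonal to the clique-wise constant vectors has squared norm $M\sum_ux_{uD}(1-x_{uD})$. Therefore
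\[
\mathbf 1_D^\top W\mathbf 1_D\le 2M^2\sum_{\{u,v\}}w(u,v)x_{uD}x_{vD}+M^2\sum_u\bigl(x_{uD}^2+x_{uD}(1-x_{uD})\bigr).
\]
Sum over $D$. The left side becomes $2\Phi+n_0M$, and the last term becomes $n_0M^2$. The quantity $\sum_D\sum_{\{u,v\}}w(u,v)x_{uD}x_{vD}$ is the expected total utility when each player $u$ independently joins $D$ with probability $x_{uD}$. It is therefore at most $\Phi^*$. This proves the upper bound, and lifting an optimal decomposition attains it. \qed
\end{proof}

A {\em bipartite constraint system} has left and right variables with domain $\{1,\ldots,N\}$. Each constraint lists the allowed pairs of values for one left and one right variable. We assume that each variable occurs in a constraint.

\begin{theorem}\label{thm:reduction}
Fix $a\ge2$ and a rational $\lambda<-1/(a-1)$. The satisfiability of a bipartite constraint system with $k$ constraints reduces to $\Opt(a,\lambda)$ in time $2^{O(k)}N^{O(1)}$. The vertices of the resulting graph are covered by $a$ cliques.
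\end{theorem}
\begin{proof}
We build a pairwise game with weights in $[\lambda,1]$. Each player has a colour in $\{1,\ldots,a\}$, and any two players of the same colour have weight $1$. It remains to specify the weights between different colours. Put $\theta=(a-1)|\lambda|-1>0$. Let $\varepsilon$ be the largest power of two not exceeding $\min\{|\lambda|/2,\,1/(16kN^2)\}$.

\smallskip\noindent{\em Columns.} For each occurrence $e$ of a variable $x$ in a constraint $C$, create a {\em column} of players $e_1,\ldots,e_N$. They have colour $1$ if $x$ is a left variable and colour $2$ otherwise. There are $T=2kN$ column players.

For $y,y'\in\{0,\ldots,N\}$, let $\varphi_C(y,y')$ be $1$ if $C$ allows $(y,y')$ and $0$ otherwise. In particular, it vanishes if either argument is $0$. For the left column $e$ and the right column $f$ of $C$, set
\[
w(e_r,f_s)=\varepsilon\bigl(\varphi_C(r,s)-\varphi_C(r-1,s)-\varphi_C(r,s-1)+\varphi_C(r-1,s-1)\bigr).
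\]
Call these the {\em table weights}. Each has absolute value at most $2\varepsilon$, so their absolute values sum to at most $1/8$. Other column players of different colours have weight $0$.

\smallskip\noindent{\em Anchors.} Create an {\em anchor} for each variable and each constraint, and list the anchors as $A_1,A_2,\ldots$. Let $R_i$ consist of the column players and $A_1,\ldots,A_{i-1}$. The anchor $A_i$ has one {\em block} of $b_i$ players in each colour, where $b_i$ is the least power of two exceeding $4a|R_i|/\min\{1,\theta\}$. Players in the same anchor have weight $1$. Players of different colours in different anchors have weight $\lambda$. There are at most $3k$ anchors and $|R_{i+1}|=O(|R_i|)$, so the game has $n_0=2^{O(k)}N$ players.

\smallskip\noindent{\em Pulls.} For a variable $x$ with $d_x$ occurrences, define
\[
u_x(y)=\frac{d_x(N-y)^2-(N-y)}2+\binom y2,\qquad u'_x(r)=u_x(r)-u_x(r-1).
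\]
For $1\le r\le N$, the values $u'_x(r)$ increase in steps of $d_x+1$ and satisfy $|u'_x(r)|\le d_xN\le T$. If $e$ is the occurrence of $x$ in $C$, we prescribe
\[
w(e_r,A_i)=\begin{cases}3T&\text{if $A_i$ is the anchor of $x$},\\ 3T-u'_x(r)&\text{if $A_i$ is the anchor of $C$},\\ 0&\text{otherwise.}\end{cases}
\]
A prescribed total $h\in[0,4T]$ is obtained by giving $e_r$ the weight $(h/b_i-1)/(a-1)$ to every player of $A_i$ of another colour. Since $b_i>4T$, this weight lies in $[\lambda,0]$.

\smallskip
Now consider an optimal decomposition.

\smallskip\noindent{\em Step 1: each block lies in one module.} Two players of a block have identical weights to all other players. If they were separated, the gains from moving the first to the second and from moving the second to the first would sum to $2$. One of these moves would be an improvement.

\smallskip\noindent{\em Step 2: each anchor lies in one module, and no two anchors share a module.} We use downward induction on $i$. Suppose that $A_i$ is split, or that one of its blocks shares a module with a larger anchor $A_j$. Move all of $A_i$ to a new module. If $A_i$ was split, reuniting it gains at least $b_i^2$. A block of $A_i$ has total weight $-\theta b_ib_j$ to $A_j$, so each separation from a larger anchor gains at least $\theta b_i^2$. The only possible loss comes from pairs with $R_i$. It is at most $ab_i|R_i|<\min\{1,\theta\}b_i^2$, contradicting optimality.

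\smallskip\noindent{\em Step 3: each column player is with the anchor of its variable or of its constraint.} Anywhere else, its weight to its module is less than $T$. With the anchor of its variable, that weight would exceed $2T$.

\smallskip\noindent{\em Step 4: the columns encode an assignment.} Let $Y_e$ be the set of $r$ such that $e_r$ is with the anchor of its constraint, and let $y_e=|Y_e|$. Apart from a constant and the table weights, $\Phi$ is the sum over all variables $x$ of
\[
\binom{\sum_e(N-y_e)}2+\sum_e\binom{y_e}2-\sum_e\sum_{r\in Y_e}u'_x(r),
\]
where $e$ ranges over the occurrences of $x$. By the identity $(\sum_ez_e)^2=d_x\sum_ez_e^2-\sum_{\{e,f\}}(z_e-z_f)^2$, this equals
\[
\sum_e\Bigl(u_x(y_e)-\sum_{r\in Y_e}u'_x(r)\Bigr)-\frac12\sum_{\{e,f\}}(y_e-y_f)^2 .
\]
Its value is $d_xu_x(0)$ if all the sets $Y_e$ are one initial segment $\{1,\ldots,y\}$. Otherwise it is smaller by at least $1/2$, which the table weights cannot make up. So each variable receives a value $y\in\{0,\ldots,N\}$, and every such assignment describes a decomposition. The table weights of $C$ then telescope to $\varepsilon\varphi_C(y_e,y_f)$.

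\smallskip
Let $\Phi_0$ be the utility of the all-zero assignment. The optimum is $\Phi_0+\varepsilon k$ if the system is satisfiable, and at most $\Phi_0+\varepsilon(k-1)$ otherwise.

Finally, let $q$ be the least power of two that is at least $4(1-\lambda)^2n_0^2/\varepsilon$. Round each weight to the nearest value permitted by Lemma~\ref{lem:round}. This keeps the weights equal to $1$ and changes the utility of any decomposition by at most $\varepsilon/8$. Apply the lemma and set
\[
z=n_0\binom M2+M^2\bigl(\Phi_0+\varepsilon(k-\tfrac12)\bigr).
\]
Each colour becomes a clique, and the graph has $n_0q^2=2^{O(k)}N^{O(1)}$ vertices. \qed
\end{proof}

\subsection{The Algorithm}

Fix $a$, $c$ and $L$. Constants hidden in $O(\cdot)$ may depend on them. Put $H=(2080K)^2$. A {\em labelling} is a map $V\to\{1,\ldots,m\}$. The {\em distance} between two labellings is the number of players on which they differ. A labelling is {\em stable} if it is onto and its classes form an $L$-stable decomposition.

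The key step halves the distance to an unknown stable labelling by guessing only $O(m)$ bits.

\begin{lemma}[Refinement]\label{lem:refine}
Let $m\ge2$ and $2Hm\le\Delta\le n$. Given a labelling $\chi$, one can compute in time $2^{O(m)}n^{O(1)}$ a set $\mathsf{Refine}(\chi,\Delta)$ of $2^{O(m)}$ labellings with the following property. Every stable labelling within distance $\Delta$ of $\chi$ is within distance $\Delta/2$ of a member of this set.
\end{lemma}
\begin{proof}
Fix such a stable labelling $\pi$. Let $P_j$ and $Q_j$ be the classes of $\pi$ and $\chi$, and put $\delta_j=|P_j\triangle Q_j|$. Then $\sum_j\delta_j\le2\Delta$.

Let $p$ be the power of two with $Hm/\Delta\le p<2Hm/\Delta$, so that $1/n\le p\le1$. Draw a sample $X\subseteq V$ that contains each player with probability $p$, pairwise independently. Affine maps over a binary field with between $n$ and $2n$ elements provide such a sample from $O(n^2)$ equally likely {\em seeds}.

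\smallskip\noindent{\em Step 1: the true labels on $X$ give a better labelling.} Define
\[
\hat w(v,j)=w(v,Q_j)+\frac1p\sum_{u\in X}w(u,v)\bigl(\mathbf 1[\pi(u)=j]-\mathbf 1[\chi(u)=j]\bigr).
\]
This has mean $w(v,P_j)$ and variance at most $s_j^2$, where $s_j=\sqrt{\delta_j/p}$. Let $\chi'(v)$ be the least $j$ that maximises $\hat w(v,j)$.

Call $(v,j)$ {\em bad} if $|\hat w(v,j)-w(v,P_j)|\ge g(v,j)/2$. Suppose $\chi'(v)=j\ne\pi(v)$. Then the absolute errors at $(v,j)$ and $(v,\pi(v))$ sum to at least $g(v,j)\ge g(v,\pi(v))$, so one of these pairs is bad.

Fix $j$ and put $x=s_j+1$. By Lemma~\ref{lem:gap}, at most $2Kx$ players have $g(v,j)\le x$. For each integer $r\ge0$, at most $3K2^rx$ players have $g(v,j)\in(2^rx,2^{r+1}x]$. By Chebyshev's inequality, each of the latter gives a bad pair with probability at most $4^{1-r}$. So the expected number of bad pairs with label $j$ is at most $26Kx$. By the Cauchy--Schwarz inequality, the expected distance from $\chi'$ to $\pi$ is at most
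\[
26K\Bigl(\sum_js_j+m\Bigr)\le26K\bigl(\sqrt{2m\Delta/p}+m\bigr)\le\frac{52K\Delta}{\sqrt H}=\frac\Delta{40}.
\]
With probability at least $3/4$, the distance is therefore at most $\Delta/10$.

\smallskip\noindent{\em Step 2: the true labels on $X$ take $O(m)$ bits to describe.} Let $t_j$ be $\delta_j$ rounded up to a multiple of $\Delta/m$. Then $\sum_jt_j\le3\Delta$, so there are at most $\binom{4m}m$ possibilities for the vector $t$. Given $t$, we can compute the lists
\[
\Lambda(v)=\{j: w(v,Q_j)+t_j+L\ge w(v,Q_i)-t_i\text{ for all }i\}.
\]
Since $|w(v,Q_j)-w(v,P_j)|\le t_j$ and all gaps are at least $-L$, we have $\pi(v)\in\Lambda(v)$. Moreover,
\begin{equation}\label{eq:list}
g(v,j)\le2t_j+2t_{\pi(v)}+L\qquad\text{for all }j\in\Lambda(v)\setminus\{\pi(v)\}.
\end{equation}
Call $(v,j)$ {\em close} if $g(v,j)\le4t_j+L$. By Lemma~\ref{lem:gap}, the number of close pairs is at most $K(12\Delta+m(L+1))\le13K\Delta$.

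Consider $v\in X$. If $|\Lambda(v)|=1$, its label is known. Otherwise scan $\Lambda(v)$ in order of non-increasing $t_j$, asking ``is $\pi(v)=j$?'' until the answer is yes. A negative answer has $t_j\ge t_{\pi(v)}$, so $(v,j)$ is close by \eqref{eq:list}. If the first answer is already yes, the list contains another $j$ with $t_j\le t_{\pi(v)}$, and then $(v,\pi(v))$ is close. In both cases the number of questions about $v$ is at most twice its number of close pairs.

The expected total number of questions is thus at most $26K\Delta p\le52KHm$. With probability at least $3/4$, it is at most $208KHm$.

For each seed, try every possible vector $t$ and every string of $208KHm$ answers. Discard the trials that fail to label all of $X$, and compute $\chi'$ for the others. Each seed yields a list of at most $\ell=2^{O(m)}$ labellings, and these lists do not depend on $\pi$. For at least half of the seeds, the list contains a labelling within distance $\Delta/10$ of $\pi$.

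\smallskip\noindent{\em Step 3: pruning.} Call a listed labelling {\em popular} if at least half of the seeds list a labelling within distance $\Delta/5$ of it. Output a maximal family of popular labellings whose pairwise distances exceed $2\Delta/5$. The balls of radius $\Delta/5$ around its members are disjoint, and each meets at least half of the lists. So the family has at most $2\ell$ members.

A listed labelling within distance $\Delta/10$ of $\pi$ is popular. By maximality, some member of the family is within distance $2\Delta/5+\Delta/10=\Delta/2$ of $\pi$. \qed
\end{proof}

\begin{algorithm}
\caption{$\mathsf{Candidates}(w,m)$}\label{proc:cand}
\begin{algorithmic}[1]
\State $\Delta\gets n$; \ $\mathcal C\gets\{\text{the constant labelling }1\}$
\While{$\Delta\ge2Hm$}
\State $\mathcal C\gets\bigcup_{\chi\in\mathcal C}\mathsf{Refine}(\chi,\Delta)$; \ $\Delta\gets\Delta/2$
\EndWhile
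\State {\bf return} all labellings within distance $\Delta$ of a member of $\mathcal C$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Fix $a$, $c$ and $L$. Given an $(a,c)$-bounded game and an integer $m\geq1$, one can compute in deterministic time $n^{O(m)}$ a list that contains every $L$-stable decomposition with at most $m$ modules. In time $n^{O(\log n)}$ one obtains a list containing all $L$-stable decompositions, and hence finds all optimal ones.
\end{theorem}
\begin{proof}
List the one-module decomposition, and run Procedure~\ref{proc:cand} for each number of modules from $2$ to $\min\{m,n\}$. By Lemma~\ref{lem:refine}, every stable labelling stays within distance $\Delta$ of $\mathcal C$. There are at most $\log_2n$ rounds, each multiplying $|\mathcal C|$ by $2^{O(m)}$. At the end $\Delta<2Hm$, so the last line contributes a factor of at most $(nm)^{2Hm}$. The total is $n^{O(m)}$. The second statement follows from Lemma~\ref{lem:few}. \qed
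\end{proof}

We can now treat the full model of \cite{LW}.

\begin{theorem}\label{thm:drivers}
Fix rational $\alpha,\beta,\gamma,\lambda$ and an integer $d\geq1$. Consider attribute primitives with at most $d$ scenarios and constraints in total, in which every functional requirement is derived from a scenario or belongs to a constraint. For any dependency relation and any tradeoff matrix, all optimal decompositions can be listed in time $n^{O(\log n)}$, where $n$ is the number of requirements.
\end{theorem}
\begin{proof}
Let $\mu=\max\{1,|\lambda|\}$, and consider the pairwise game with weights $\sigma/\mu$ on the functional requirements. Among any $d+1$ of them, two share a scenario or a constraint, and the corresponding Jaccard index is at least $1/d$. So this game is $(d,c)$-bounded with $c=\min\{\alpha,\gamma\}/(d\mu)$.

In the full game, moving one functional requirement changes at most $d$ terms that pair it with a scenario, each by at most $\mu$. It also changes each of the at most $d(d-1)$ effect factors by at most $\mu$. Hence an optimal decomposition of the full game restricts to a $d^2$-stable decomposition of the pairwise game.

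Apply Theorem~\ref{thm:alg} with $L=d^2$. Add the scenarios to each candidate in all of the at most $n^d$ possible ways, allowing new modules, and keep the best results. \qed
\end{proof}

\section{Case Study: Uniform Games and Cluster Editing}\label{sec:case}

The reduction in Theorem~\ref{thm:reduction} needs anchors that repel each other, which requires $|\lambda|>1/(a-1)$. For smaller penalties we use a multipartite form of Tur\'an's theorem, due to Pfender \cite{Pf}:

\smallskip
{\em For every $a\ge2$ there is an $m_a$ such that every $m_a$-partite graph in which any two parts have edge density greater than $(a-1)/a$ contains a clique of size $a+1$.}

\begin{theorem}[Penalty threshold]\label{thm:threshold}
Fix $a\ge2$ and a rational $\lambda<0$.
\begin{enumerate}
\item $\Opt(a,\lambda)$ is solvable in time $n^{O(\log n)}$. It is therefore not NP-hard unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$.
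\item If $|\lambda|\le1/(a-1)$, an optimal decomposition can be found in polynomial time.
\item If $|\lambda|>1/(a-1)$, then $\Opt(a,\lambda)$ is not in $\mathrm P$ unless $\mathrm{FPT}=\mathrm{W[1]}$, even for graphs whose vertices are covered by $a$ cliques.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 follows from Example~\ref{ex:uniform} and Theorem~\ref{thm:alg}.

For part 2, take an optimal decomposition with the fewest modules. The total weight between any two modules is negative, since otherwise they could be merged. So the density of non-edges between them exceeds $1/(1+|\lambda|)\ge(a-1)/a$. The complement graph has no clique of size $a+1$. By Pfender's theorem there are fewer than $m_a$ modules, and Theorem~\ref{thm:alg} applies with constant $m$.

For part 3, suppose we wish to know whether a graph on $\{1,\ldots,N\}$ has a clique of size $h$. Take left variables $x_1,\ldots,x_h$ and right variables $y_1,\ldots,y_h$. Require that $x_i=y_i$, and that $x_i$ is adjacent to $y_j$ whenever $i\ne j$. These are $h^2$ constraints. By Theorem~\ref{thm:reduction}, a polynomial-time algorithm for $\Opt(a,\lambda)$ would solve Clique in time $2^{O(h^2)}N^{O(1)}$. Clique is W[1]-complete \cite{DF}. \qed
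\end{proof}

\begin{corollary}\label{cor:ce}
Consider Cluster Editing on graphs of independence number at most a fixed $a$.
\begin{enumerate}
\item For $a\le2$ it is in $\mathrm P$.
\item For $a\ge3$ it is solvable in time $n^{O(\log n)}$. It is not in $\mathrm P$ unless $\mathrm{FPT}=\mathrm{W[1]}$, and not NP-complete unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$.
\item For $a\ge3$, the largest number of optimal clusterings of such a graph with at most $n$ vertices is $n^{\Theta(\log n)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $\lambda=-1$, a decomposition $\PP$ needs exactly $|E(G)|-\Phi(\PP)$ edits. Parts 1 and 2 follow from Theorem~\ref{thm:threshold}, and the upper bound in part 3 follows from Theorem~\ref{thm:alg}.

For the lower bound, apply the construction of Theorem~\ref{thm:reduction} with three colours. Use $k=\lceil\log_2N\rceil$ constraints on disjoint pairs of variables, each allowing all pairs of values. All weights are multiples of $\varepsilon$ or of some $1/(4b_i)$, and hence of $2/q$. So the rounding changes nothing. By Lemma~\ref{lem:round}, the $N^{2k}$ satisfying assignments give distinct optimal clusterings of a graph with $N^{O(1)}$ vertices. \qed
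\end{proof}

\paragraph*{\textit{Remark.}} Part 3 shows that the time bound for listing all optima is best possible, up to the constant in the exponent. For the decision problem with $a\geq3$, an $n^{o(\log n)}$ algorithm would solve all bipartite constraint systems with $\log_2N$ constraints in time $N^{o(\log N)}$, by Theorem~\ref{thm:reduction}.

\section{Related Work}\label{sec:related}

Liu and Wei \cite{LW} introduced the model and the penalty for irrelevance. They study equilibria under merging and splitting, whereas we maximise total utility. An optimal decomposition need not be an equilibrium in their sense. Pairwise games are the graph games of Deng and Papadimitriou \cite{DP}, and their optimal coalition structures are studied in \cite{BKKZ}. Uniform games with a general penalty are equivalent to the LambdaCC objective of Veldt, Gleich and Wirth \cite{VGW}. A bounded penalty is essential for our algorithm: Cluster Deletion, which corresponds to $\lambda=-\infty$, is NP-hard for independence number two \cite{GHN}.

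The closest algorithms concern a prescribed number of clusters. Giotis and Guruswami \cite{GG} and Karpinski and Schudy \cite{KS} give approximation schemes for that case, and Fomin et al.\ \cite{FKPPV} give a subexponential parameterised algorithm. Guessing the labels of a sample goes back to work on dense instances \cite{AKK}, and the separate treatment of clear and doubtful vertices follows \cite{KS}. Bilu et al.\ \cite{BDLS} obtain exact solutions of dense Max-Cut instances by sampling, assuming that every vertex has a margin. Here optimality itself limits the number of small margins. The argument by collective moves in Lemma~\ref{lem:gap} is a combinatorial analogue of the Coulomb gap of Efros and Shklovskii \cite{ES}. The neighbourhood iteration in Lemma~\ref{lem:dense}, the point--line graphs in Lemma~\ref{lem:round}, the twin argument for blocks and the selection of popular candidates are standard tools.

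Ladner \cite{La} showed that NP-intermediate problems exist if $\mathrm P\neq\mathrm{NP}$. Natural problems with quasi-polynomial algorithms and evidence against polynomial ones include dominating set in tournaments \cite{MV} and VC dimension \cite{PY}. We know of no earlier example that arises from a classical problem on undirected graphs by forbidding a single induced subgraph.

\section{Conclusion and Future Work}\label{sec:conclusion}

In a game of bounded width, an optimal decomposition has $O(\log n)$ modules and can be identified with $O(\log n)$ bits per module. This gives an exact quasi-polynomial algorithm. For uniform games above the penalty threshold, the module boundaries can encode arbitrary binary constraints, which rules out polynomial time unless FPT\,=\,W[1].

Two limitations remain. The constants in our exponents are large and grow exponentially with the width, so the algorithm is not a practical design tool. Also, the lower bound is proved for uniform games. We have not shown that it holds for the Jaccard indices of Theorem~\ref{thm:drivers}, and it would be interesting to locate the penalty threshold there.

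\end{document}
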